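# On the ergodic averages of operators satisfying Wittmann's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wittmann proved that in Hilbert space the Cesàro means of every mapping with $\|Tx+Ty\|\le\|x+y\|$ converge strongly. We show that this holds in all Banach spaces finitely representable in $X$ if and only if $X$ has a geometric property (SE), stronger than uniform convexity. In that case we bound the number of fluctuations of the means explicitly. Some spaces not isomorphic to a Hilbert space have (SE). For $1<p<\infty$, $p\ne2$, the means converge weakly but in general not strongly in $\ell_p$, and need not converge even weakly in $L_p[0,1]$.

**Keywords:** Odd operators, Wittmann's condition, nonlinear ergodic theorem, fluctuations, metastability, Ramsey's theorem.

**Mathematics Subject Classification (2020):** 47H25; 46B20; 46B08; 03F10

## 1 Introduction

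Let $X$ be a real Banach space, $C\subseteq X$ any nonempty subset and $T:C\to C$ a mapping with

$$(W):\quad \forall x,y\in C\ \big(\|Tx+Ty\|\le\|x+y\|\big).$$

Odd nonexpansive mappings satisfy (W), but (W) does not even imply continuity. Nevertheless, two strong convergence theorems for odd mappings need only (W).

The first says that in a uniformly convex space $(T^nx)$ converges whenever $\|T^{n+1}x-T^nx\|\to0$. It is due to Baillon, Bruck and Reich [3] for odd nonexpansive mappings and to Park [16] for continuous mappings with (W). Kohlenbach [13] proved it under (W) alone, with a rate of metastability that depends on $X$ only through a modulus of convexity.

The second says that in a Hilbert space the Cesàro means

$$A_nx:=\frac1n\sum_{i=0}^{n-1}T^ix$$

always converge strongly. It is due to Baillon [2] for odd nonexpansive mappings and to Wittmann [18] under (W).

The first theorem restricts the orbit and the second restricts the space. So we ask: *in which Banach spaces does Wittmann's theorem hold?* It turns out that uniform convexity is far from sufficient.

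There is one simple obstruction. Call a sequence $(z_n)$ *sum-equilateral* if $\|z_n\|$ does not depend on $n$ and $\|z_n+z_m\|$ does not depend on $n\ne m$. In whatever order one lists distinct terms of such a sequence, the shift along the list satisfies (W). Hence Wittmann's theorem fails if some sum-equilateral sequence is not weakly Cauchy.

Our main result (theorem 2.5) is that, after passing to an ultrapower, this is the only obstruction. The following are equivalent:

- Wittmann's theorem holds in every Banach space finitely representable in $X$;
- it holds in all these spaces with weak instead of strong convergence;
- every sum-equilateral sequence in the ultrapower $X_{\mathcal U}$ is weakly Cauchy.

We call the finitary form of the last condition (SE). From a modulus for (SE) we compute a bound $\Theta$ on the number of fluctuations of $(A_nx)$ that is independent of $T$ and $C$ (theorem 2.4). The bound is primitive recursive in the modulus but very large, as the proof uses Ramsey's theorem.

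For concrete spaces we obtain the following, where $1<p<\infty$.

- (SE) implies type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $\varepsilon\in(0,1)$, but neither type 2 nor cotype 2 (corollaries 2.9 and 2.10). In particular, Wittmann's theorem holds in some spaces not isomorphic to a Hilbert space.
- A Banach space $Y$ is a Hilbert space iff Wittmann's theorem holds in $\ell_2(Y)$ (theorem 2.8).
- For $p\neq2$, strong convergence fails in $\ell_p$ and weak convergence fails in $L_p[0,1]$. This happens even for selfmappings of bounded closed convex sets with Lipschitz constant arbitrarily close to 1 (theorem 2.8).
- In $\ell_p$ the means always converge weakly, although for $p\ne2$ there is no uniform rate of metastability for this (theorem 2.11 and remark 2.12).

Our characterization concerns all spaces finitely representable in $X$ at once. We do not characterize the individual spaces in which Wittmann's theorem holds without any uniformity.

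The closest earlier results in Banach spaces assume that $T$ is nonexpansive on a closed convex set and has a fixed point. Bruck [4] proved weak convergence of the means in uniformly convex spaces with a Fréchet differentiable norm. So the Lipschitz constant in our $L_p$-example cannot be lowered to 1. Kobayasi and Miyadera [12] proved strong convergence in uniformly convex spaces when $\|T^nx-T^{n+i}x\|$ converges uniformly in $i$, and Freund and Kohlenbach [8] made this quantitative. These proofs use that $T$ is almost affine on convex hulls, which has no counterpart for arbitrary $C$.

In Hilbert space, Safarik [17] extracted a rate of metastability from Wittmann's proof. A fluctuation bound is stronger information (see [14]). Such bounds are known for linear operators (see [1]), but we know of none under (W) alone, even in Hilbert space.

## 2 Results

In the following, $X$ is a real normed space with closed unit ball $B_X$. For a family $(z_i)_{i\in I}$ in $X$ (repetitions allowed) and a finite nonempty $P\subseteq I$ we write $z_P:=\frac1{|P|}\sum_{i\in P}z_i$.

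**Definition 2.1.** A family $(z_i)_{i\in I}$ is *$\delta$-sum-equilateral* if

$$\exists r,c\ \forall i\ne j\ \Big(\big|\|z_i\|-r\big|\le\delta\ \wedge\ \big|\|z_i+z_j\|-c\big|\le\delta\Big).$$

The space $X$ has *property (SE) with modulus* $N:(0,\infty)\to\{2,3,\dots\}$ if, for every $\varepsilon>0$, every $\frac1{N(\varepsilon)}$-sum-equilateral family $(z_i)_{i\in I}$ in $B_X$ and all finite $P,Q\subseteq I$,

$$|P|,|Q|\ge N(\varepsilon)\ \to\ \|z_P-z_Q\|\le\varepsilon .$$

**Remark 2.2.** Property (SE) implies uniform convexity. Hilbert spaces have (SE) with $N(\varepsilon):=\max\{2,\lceil20/\varepsilon^2\rceil\}$.

**Proof:** If $\|u\|=\|v\|=1$ and $\|u+v\|\ge2-1/N(\varepsilon)$, apply (SE) to $N(\varepsilon)$ copies each of $u$ and $v$ to get $\|u-v\|\le\varepsilon$.

In a Hilbert space, put $n:=N(\varepsilon)$. The inner products $\langle z_i,z_j\rangle$, $i\ne j$, of a $\frac1n$-sum-equilateral family in $B_X$ lie within $4/n$ of some $\kappa\in[-1,1]$. Write $z_P-z_Q=\sum a_iz_i$ with $\sum a_i=0$, $\sum|a_i|\le2$ and $\sum a_i^2\le2/n$. Then

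$$\|z_P-z_Q\|^2=\sum_{i,j}a_ia_j(\langle z_i,z_j\rangle-\kappa)\le\frac4n+\frac{16}n\le\varepsilon^2.\qquad\square$$

**Notation:** We fix primitive recursive functions $R$ and $M$, nondecreasing in each argument, with the following properties.

- If the pairs from a set of size $R(k,q)$ are colored with $q$ colors, then some $k$-element subset is monochromatic.
- Given $l$ disjoint sets of size $M(k,q,l)$ and a $q$-coloring of the pairs with elements in different sets, one can choose a $k$-element subset of each set so that the color is constant between any two of the subsets.

The first is Ramsey's theorem. The second follows by applying its bipartite version to the pairs of sets in turn (see [9]).

The next lemma says that under (SE) the sums across the rows of a large array cannot all be noticeably longer than the sums within rows. We stabilize norms by Ramsey's theorem, in the manner of Brunel and Sucheston [5], and then deform the array until the two kinds of sums agree.

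**Lemma 2.3.** *Let $X$ have (SE) with modulus $N$ and let $\gamma\in(0,1]$. Put*

$$n:=N(\gamma^2/9),\qquad q:=(4n+1)^{16n+1},\qquad D(\gamma):=q^2+q\cdot R(M(n,q,2),q).$$

*Then there are no $\beta\in\mathbb R$ and $z_{j,i}\in B_X$ $(0\le i,j<D(\gamma))$ such that*

$$\|z_{j,i}+z_{j,i'}\|\le\beta\ \text{ whenever } i\ne i',\qquad \|z_{j,i}+z_{j',i'}\|\ge\beta+\gamma\ \text{ whenever } j\ne j'.$$

**Proof:** Suppose that they exist and put $g_j:=z_{j,0}$. Comparing $g_j+z_{j,1}$ with $g_{j'}+z_{j,1}$ gives $\|g_j-g_{j'}\|\ge\gamma$ for $j\ne j'$. For $s\in[-1,1]$ define

$$y_{j,i}(s):=(1-|s|)z_{j,i}+sg_j\in B_X .$$

The functions $\|y_{j,i}(\cdot)\|$ and $\|y_{j,i}(\cdot)+y_{j',i'}(\cdot)\|$ are 4-Lipschitz with values in $[0,2]$. Color such a function $f$ by the values of $\lfloor2nf\rfloor$ at the multiples of $\frac1{8n}$. There are at most $q$ colors, and functions of the same color differ by at most $1/n$ everywhere.

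By the pigeonhole principle and Ramsey's theorem, each row has $M(n,q,2)$ entries whose norm functions have one color and whose pairwise sum functions have one color. Two rows $j\ne j'$ give the same pair of colors. Shrink these two sets of entries to size $n$ so that the sum functions between them also have one color.

We may assume $\|g_j\|\ge\|g_{j'}\|$. Let $\varphi$ be the sum function of two chosen entries of row $j$, and $\psi$ that of one chosen entry from each row. Then $\psi-\varphi$ is 8-Lipschitz and

$$(\psi-\varphi)(0)\ge\gamma,\qquad(\psi-\varphi)(\pm1)=\|g_j+g_{j'}\|-2\|g_j\|\le0 .$$

So $\psi-\varphi$ has zeros $s$ and $-s'$ with $s,s'\in[\gamma/8,1]$. At either zero, the $2n$ chosen vectors are $\frac1n$-sum-equilateral.

Let $u$ be the mean of the chosen $z_{j,i}$ minus the mean of the chosen $z_{j',i}$, and let $v:=g_j-g_{j'}$. By (SE),

$$\|(1-s)u+sv\|\le\gamma^2/9,\qquad\|-(1-s')u+s'v\|\le\gamma^2/9 .$$

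Some convex combination of these two vectors equals $tv$ with $t\ge\gamma/8$. Hence $\gamma^2/8\le\|tv\|\le\gamma^2/9$, a contradiction. $\square$

A sequence $(a_n)_{n\ge1}$ *has $k$ fluctuations of size $\varepsilon$* if there are $m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$ with $\|a_{m_i}-a_{n_i}\|\ge\varepsilon$ for all $i$.

**Theorem 2.4.** *Let $X$ have (SE) with modulus $N$. Let $C\subseteq X$, let $T:C\to C$ satisfy (W), and let $x\in C$ and $b>0$ with $\|x\|\le b$. Then for $\varepsilon\in(0,2]$ the sequence $(A_nx)$ has fewer than*

$$\Theta(\varepsilon):=\lambda^3(3\nu+1)\Big(\rho\big(F^{(3\nu)}(2)\big)+1\Big)$$

*fluctuations of size $b\varepsilon$, where $F^{(i)}$ is the $i$-th iterate of $F$ and*

$$\lambda:=\lceil50/\varepsilon\rceil,\qquad\nu:=N(\varepsilon/12),\qquad D:=D(1/\nu),\qquad k:=\max\{\nu,D\},$$

$$\rho(K):=R(\max\{K,D\},3),\qquad\mu(K):=M(k,3,\rho(K)),\qquad F(K):=R(\max\{K,\mu(K)\},2).$$

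*In particular, with $\tilde g(n):=n+g(n)$ we have the rate of metastability*

$$\forall g:\mathbb N\to\mathbb N\ \exists n\in[1,\tilde g^{(\Theta(\varepsilon))}(1)]\ \forall i,j\in[n,n+g(n)]\ \big(\|A_ix-A_jx\|<b\varepsilon\big),$$

*and $(A_nx)$ converges strongly if $X$ is complete.*

**Proof:** The last two claims follow from the first, since the intervals $[\tilde g^{(i)}(1),\tilde g^{(i+1)}(1)]$, $i<\Theta(\varepsilon)$, cannot all contain a fluctuation.

Put $x_n:=T^nx/b$, $A_n:=A_nx/b$, $c(n,m):=\|x_n+x_m\|$ and $\delta:=1/\nu$. By (W), $c(n+t,m+t)$ is nonincreasing in $t$. In particular $(\|x_n\|)$ is nonincreasing and $x_n\in B_X$. Let

$$J:=3\nu,\qquad K_i:=F^{(i)}(2),\qquad S:=\rho(K_J)\ge K_J .$$

Suppose that $(A_n)$ has $\Theta(\varepsilon)$ fluctuations $(m_i,n_i)$ of size $\varepsilon$. Since $\|A_m-A_n\|\le2(n-m)/n$ for $m<n$, we have $n_i\ge(1+\varepsilon/2)m_i$. Moreover $(1+\varepsilon/2)^{\lambda^3-1}\ge\lambda^2$. So keeping every $\lambda^3$-th fluctuation and renumbering leaves $(J+1)(S+1)$ fluctuations with $m_{i+1}\ge\lambda^2n_i$.

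**Step 1: choice of a range of indices.** For $2\le K\le L$ define

$$\beta(K,L):=\min\Big\{\max_{n\ne m\in Q}c(n,m):\ Q\subseteq\{0,\dots,L-1\},\ |Q|=K\Big\}.$$

This is nondecreasing in $K$ and nonincreasing in $L$. Put $L_i:=m_{(J+1-i)(S+1)}$ for $0\le i\le J$, so that $L_0>\dots>L_J>K_J$.

Both $\beta(K_i,L_i)$ and $\|x_{L_i}\|$ are nondecreasing in $i$, and their sum lies in $[0,3]$. Hence for some $i<J$ both increase by at most $\delta$ from $i$ to $i+1$. Fix this $i$ and put

$$K:=K_i,\qquad H:=L_i,\qquad L:=L_{i+1},\qquad\beta:=\beta(K,H),\qquad h:=\lfloor H/4\rfloor\ge2L .$$

Then:

(1) The norms $\|x_n\|$, $L\le n\le H$, differ by at most $\delta$.

(2) Every $K$-element subset of $[0,H)$ contains $n\neq m$ with $c(n,m)\ge\beta$.

(3) Some $F(K)$-element subset of $[L,2L)$ has $c(n,m)\le\beta+\delta$ for all its elements $n\ne m$.

For (3), translate a set attaining $\beta(F(K),L)$ by $L$.

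**Step 2: an average of translates of the orbit.** Call a pair of distinct $n,m\in[L,2h)$

- *high* if $c(n,m)>\beta+2\delta$,
- *low* if it is not high and $c(n+2h,m+2h)<\beta$,
- *good* otherwise.

By (2), no $K$ numbers are pairwise low. By monotonicity, good pairs satisfy

$$(4)\qquad\forall t\in[0,2h]\ \big(\beta\le c(n+t,m+t)\le\beta+2\delta\big).$$

The set in (3) has no high pairs. By the definition of $F$, it therefore has a subset $P$ of size $\mu(K)$ all of whose pairs are good.

Call two multiples $s,s'\in[0,h]$ of $L$ *close* if

$$\forall t\in[0,h]\ \big(\|x_{P+s+t}-x_{P+s'+t}\|\le\varepsilon/4\big).$$

*Claim: among any $\rho(K)$ distinct multiples of $L$ in $[0,h]$, two are close.*

The corresponding sets $P+s$ are disjoint subsets of $[L,2h)$. By the definition of $\mu$, there are $k$-element sets $P_s\subseteq P$ such that, for any two $s\ne s'$, all pairs between $P_s+s$ and $P_{s'}+s'$ are of one kind. By the definition of $\rho$, this kind is the same for all $s\neq s'$ in some set of size $\max\{K,D\}$.

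The common kind is not "low", since otherwise one element from each of $K$ sets would give $K$ pairwise low numbers. It is not "high" by lemma 2.3 with $\gamma=\delta$, since $c\le\beta+\delta$ for pairs within each $P_s+s$. So it is "good".

Take $s\ne s'$ from this set and $t\le h$. By (1) and (4), the families $(x_n)$ indexed by

$$P+s+t,\qquad(P_s+s+t)\cup(P_{s'}+s'+t),\qquad P+s'+t$$

are $\delta$-sum-equilateral. For pairs within a translate of $P$ we use here that $s+t,\,s'+t\le2h$. By (SE), consecutive members of the list

$$x_{P+s+t},\quad x_{P_s+s+t},\quad x_{P_{s'}+s'+t},\quad x_{P+s'+t}$$

differ by at most $\varepsilon/12$. This proves the claim.

**Step 3: comparison of the means.** We now imitate the classical proof that almost periodic functions have a mean value. Go through the multiples of $L$ in $[0,h]$ in increasing order and mark each one that is not close to a previously marked one. By the claim, fewer than $\rho(K)\le S$ numbers are marked. Every multiple $s\le h$ is close to a marked $s'\le s$.

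There are $S$ fluctuations $(m,n)$ with $\lambda^2L\le m$ and $\lambda^2n\le H$, and their intervals $(m/\lambda^2,n]$ are disjoint. Fix one whose interval contains no marked number, and note that $n\le h$. Put

$$l:=\lceil m/\lambda\rceil,\qquad B(u):=\frac1l\sum_{t<l}x_{u+t},$$

so that $\|B(u)-B(u')\|\le2|u-u'|/l$.

Let $u<n$, let $s$ be the largest multiple of $L$ with $s\le u$, and let $s'\le s$ be marked and close to $s$. Then $s'\le m/\lambda^2$. Averaging the definition of closeness over $t<l$ gives

$$\Big\|\frac1{|P|}\sum_{a\in P}\big(B(a+s)-B(a+s')\big)\Big\|\le\frac\varepsilon4 .$$

For $a\in P$ we have $|a+s-u|\le2L\le2m/\lambda^2$ and $a+s'\le3m/\lambda^2$. Hence

$$\forall u<n\ \Big(\|B(u)-B(0)\|\le\frac\varepsilon4+\frac{10}\lambda\Big).$$

For $j\in\{m,n\}$, the vector $\frac1j\sum_{u<j}B(u)$ differs from $A_j$ by at most $2(l-1)/j\le2/\lambda$. So $\|A_j-B(0)\|\le\varepsilon/4+12/\lambda<\varepsilon/2$. This contradicts $\|A_m-A_n\|\ge\varepsilon$. $\square$

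Recall that $Y$ is *finitely representable* in $X$ if every finite-dimensional subspace of $Y$ embeds linearly into $X$ with distortion arbitrarily close to 1. Ultrapowers of $X$ are finitely representable in $X$.

**Theorem 2.5.** *Let $X$ be a Banach space and $\mathcal U$ a nonprincipal ultrafilter on $\mathbb N$. The following are equivalent.*

*(a) $X$ has (SE).*

*(b) For each $\varepsilon>0$ there is a common bound on the number of fluctuations of size $\varepsilon$ of $(A_nx)$, valid for all Banach spaces $Y$ finitely representable in $X$, all $C\subseteq Y$, all $T:C\to C$ with (W) and all $x\in C\cap B_Y$.*

*(c) For all such $Y,C,T$ and all $x\in C$, the sequence $(A_nx)$ converges strongly.*

*(d) For all such $Y,C,T$ and all $x\in C$, the sequence $(A_nx)$ converges weakly.*

*(e) Every sum-equilateral sequence in $X_{\mathcal U}$ is weakly Cauchy.*

**Proof:** (a)$\to$(b). Let $N$ be a modulus for $X$. A finite $\frac1{2N(\varepsilon)}$-sum-equilateral family in $B_Y$ is mapped to a $\frac1{N(\varepsilon)}$-sum-equilateral family in $B_X$ by any contractive embedding of its span with distortion close enough to 1. Letting the distortion tend to 1 shows that $2N$ is a modulus for $Y$. Now apply theorem 2.4.

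(b)$\to$(c) follows by scaling, and (c)$\to$(d) is trivial.

(d)$\to$(e). Let $(z_n)$ be sum-equilateral in $X_{\mathcal U}$ and not weakly Cauchy. We may assume that its terms are distinct. Indeed, if a term is repeated, then $\|z_n+z_m\|=2\|z_0\|$ for all $n,m$. The segment between two different terms then lies on a sphere about 0, and we replace $(z_n)$ by a divergent sequence of distinct points of that segment.

There are a functional $f$ and reals $a<a'$ such that $f(z_n)\le a$ infinitely often and $f(z_n)\ge a'$ infinitely often. List distinct terms of these two kinds as $x_0,x_1,\dots$ in alternating blocks, growing so fast that the Cesàro means of $(f(x_n))$ diverge. Then $Tx_n:=x_{n+1}$ satisfies (W) on $\{x_n:n\in\mathbb N\}$, contradicting (d).

(e)$\to$(a). Suppose that (SE) fails for some $\varepsilon\in(0,2)$. For each $n\ge2$ there are a $\frac1n$-sum-equilateral family $(z_i)$ in $B_X$, finite sets $P,Q$ of size at least $n$, and a functional $f_n$ of norm 1 with $f_n(z_P-z_Q)>\varepsilon$. Since $|f_n(z_i)|\le1$, each of the disjoint sets

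$$\{i\in P:f_n(z_i)\ge f_n(z_P)-\varepsilon/3\},\qquad\{i\in Q:f_n(z_i)\le f_n(z_Q)+\varepsilon/3\}$$

has at least $\varepsilon n/8$ elements. List the corresponding vectors alternately as $w_0^n,w_1^n,\dots$ for as long as possible, and continue with zeros.

The classes $w_i:=[(w_i^n)_n]$ form a sum-equilateral sequence in $X_{\mathcal U}$. The functional $f$ induced by $(f_n)$ satisfies $f(w_{2i})-f(w_{2i+1})\ge\varepsilon/3$ for all $i$, contradicting (e). $\square$

We now turn to concrete spaces. For $1<p<\infty$ put

$$[u,v]_p:=\|u+v\|^p-\|u\|^p-\|v\|^p .$$

**Lemma 2.6.** *Let $Y\ne\{0\}$ be a Banach space and $1<p<\infty$. Assume that $p\ne2$ or that $Y$ is not a Hilbert space. Then there is a $Y$-valued random variable $Z$ with finitely many values such that $\mathbb EZ\ne0$ and $\mathbb E[Z,Z']_p=0$, where $Z'$ is an independent copy of $Z$.*

**Proof:** We first find a finitely supported law $\pi$ with $\mathbb E[Z,Z']_p<0$. Let $\|e\|=1$.

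Case 1: $p<2$. Let $Z=\pm e$ with equal probabilities. Then $\mathbb E[Z,Z']_p=2^{p-1}-2<0$.

Case 2: $p>2$. For $L>1$, let $Z=-Le$ with probability $\theta:=L^{-p/2}$ and $Z=e$ otherwise. Then

$$\mathbb E[Z,Z']_p=(2^p-2)\big((1-\theta)^2+1\big)+2\theta(1-\theta)\big((L-1)^p-L^p-1\big).$$

As $L\to\infty$, the first term stays bounded and the second is asymptotic to $-2pL^{p/2-1}$.

Case 3: $p=2$. As the parallelogram law fails, there are $u,v$ with $\Delta:=[u,v]_2+[u,-v]_2\ne0$. Replacing $(u,v)$ by $(u+v,u-v)$ multiplies $\Delta$ by $-2$, so we may assume $\Delta<0$. For $Z$ uniform on $\pm u,\pm v$ we get $\mathbb E[Z,Z']_2=\Delta/4<0$.

Let $w$ be the mean of $\pi$ if this is nonzero, and $w:=e$ otherwise. The law $(1-t)\pi+t\delta_w$ has nonzero mean for $0<t\le1$. Since $[w,w]_p>0$, the intermediate value theorem gives a $t$ for which this law is as required. $\square$

**Lemma 2.7.** *Let $(z_n)$ be a sum-equilateral sequence of unit vectors in a Banach space $X_0$, and let $1<p<\infty$ and $\theta>0$. Then there are $\sigma>0$, a bounded closed convex set $C\subseteq\mathbb R\oplus_p\ell_p\oplus_pX_0$ and a $(1+\theta)$-Lipschitz mapping $T:C\to C$ with (W) that has the orbit $x_n:=(1,e_n,\sigma z_n)$. Here $(e_n)$ is the unit vector basis of $\ell_p$.*

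**Proof:** Choose $\sigma\in(0,1]$ so small that $\kappa:=3p\sigma^{p-1}\le1$ and $3\kappa+5\sigma\le\theta$. Let

$$C:=\{(t,w,z):0\le t\le1,\ \|w\|\le1,\ \|z\|\le\sigma t\}.$$

For $y=(t,w,z)\in C$ put $\varphi_n(y):=\max\{0,1-2\|y-x_n\|\}$. At most one $\varphi_n(y)$ is nonzero, since $\|x_n-x_m\|>1$ for $n\ne m$. With $U$ the right shift on $\ell_p$, define

$$d(y):=t\Big(1-\sum_n\varphi_n(y)\Big),\qquad G(y):=t\sum_n\varphi_n(y)z_{n+1},\qquad Ty:=\big(t-\kappa d(y),\,Uw,\,\sigma G(y)\big).$$

Then $Tx_n=x_{n+1}$, and $T(C)\subseteq C$ because $\|G(y)\|=t-d(y)$. As $d$ is 3-Lipschitz and $G$ is 5-Lipschitz, $T$ is $(1+\theta)$-Lipschitz.

It remains to check (W). If $\varphi_n(y)>0$, put $\zeta:=\sigma z_n$ and $\zeta_+:=\sigma z_{n+1}$. In this case $t\ge1/2$, so $1-t\le\|y-x_n\|\le d(y)$. If all $\varphi_n(y)$ vanish, put $\zeta:=\zeta_+:=0$. In this case $d(y)=t$. In both cases

$$\|z-\zeta\|\le d(y),\qquad\|\sigma G(y)-\zeta_+\|\le2d(y).$$

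Let $y'=(t',w',z')\in C$ have the associated vectors $\zeta',\zeta'_+$. Put $s:=d(y)+d(y')$ and $a:=\sigma\|G(y)+G(y')\|$. Since $\|\zeta_++\zeta'_+\|=\|\zeta+\zeta'\|$, we have $a\le\|z+z'\|+3s$. Also $a\le\sigma(t+t')$. Therefore

$$a^p-\|z+z'\|^p\le3pa^{p-1}s\le\kappa s(t+t')^{p-1}\le(t+t')^p-(t+t'-\kappa s)^p .$$

As $U$ is a linear isometry, this is (W). $\square$

**Theorem 2.8.** *Let $Y\ne\{0\}$ be a Banach space, $1<p<\infty$ and $\theta>0$. Assume that $p\ne2$ or that $Y$ is not a Hilbert space. Then in each of the spaces $L_p([0,1];Y)$ and $\ell_p(Y)$ there are a bounded closed convex set $C$, a $(1+\theta)$-Lipschitz mapping $T:C\to C$ with (W) and a point $x\in C$ such that*

*(i) in $L_p([0,1];Y)$ the sequence $(A_nx)$ does not converge weakly;*

*(ii) in $\ell_p(Y)$ it does not converge strongly.*

**Proof:** Take $Z$ from lemma 2.6, scaled so that $\mathbb E\|Z\|^p=1$. Let $(Z_n)$ be independent copies of $Z$ on $\Omega:=[0,1]$, and let $\Omega_0,\Omega_1,\dots$ be disjoint copies of $\Omega$.

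For any $j:\mathbb N\to\mathbb N$, let $z_n\in L_p(\bigcup_i\Omega_i;Y)$ be $Z_n$ on $\Omega_{j(n)}$ and 0 elsewhere. Then $\|z_n\|=1$ and $\|z_n+z_m\|^p=2$ for $n\ne m$, whether or not $j(n)=j(m)$. So $(z_n)$ is sum-equilateral.

(i) Choose $j$ with values in $\{0,1\}$ and divergent Cesàro means. Since $\int_{\Omega_1}z_n=j(n)\,\mathbb EZ$, the Cesàro means of $(z_n)$ do not converge weakly.

(ii) Choose $j(n):=\lfloor\log_2(n+1)\rfloor$. Each $\Omega_i$ carries only finitely many $Z_n$ and can be replaced by a finite probability space. So we may regard $(z_n)$ as a sequence in $\ell_p(Y)$. On each fixed $\Omega_i$ its Cesàro means tend to 0. But the mean of the first $2^{i+1}-1$ terms has norm at least $\|\mathbb EZ\|/2$, as integration over $\Omega_i$ shows. So the means do not converge strongly.

Finally apply lemma 2.7. If $X_0$ is either of the two spaces, then $\mathbb R\oplus_p\ell_p\oplus_pX_0$ embeds isometrically into $X_0$. $\square$

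**Corollary 2.9.** *A Banach space with (SE) has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$. In particular, for $p\ne2$ no equivalent norm on $\ell_p$ or $L_p[0,1]$ has (SE).*

**Proof:** We may assume that $X$ is infinite-dimensional. Let $p$ be the supremum of the types of $X$ or the infimum of its cotypes. By the Maurey–Pisier theorem [15], $\ell_p$ is finitely representable in $X$. Uniform convexity gives $1<p<\infty$, and theorems 2.5 and 2.8 then give $p=2$. $\square$

For the remaining results we use the following form of the property $(m_p)$ of Kalton and Werner [11]:

$$(m_p):\quad\text{for each }u\in X\text{ the function }[u,\cdot\,]_p\text{ is weakly sequentially continuous.}$$

Every $\ell_p$-sum of finite-dimensional spaces has $(m_p)$. Indeed, for finitely supported $u$ the value $[u,v]_p$ depends on only finitely many coordinates of $v$, and $[u,v]_p$ is continuous in $u$ uniformly for bounded $v$. Hilbert spaces have $(m_2)$, and $(m_2)$ is preserved by $\oplus_2$.

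The *Jordan–von Neumann constant* $a(E)$ of a normed space $E\ne\{0\}$ is the supremum of $(\|u+v\|^2+\|u-v\|^2)/(2\|u\|^2+2\|v\|^2)$.

**Corollary 2.10.** *Let $(E_j)$ be a sequence of nonzero finite-dimensional spaces. Then $X:=(\bigoplus_jE_j)_{\ell_2}$ has (SE) iff every $E_j$ is strictly convex and $a(E_j)\to1$. In particular, some spaces with (SE) have neither type 2 nor cotype 2.*

**Proof:** Assume the two conditions. By Henson and Raynaud [10, Proposition 3.1], $a(E_j)\to1$ implies that $X_{\mathcal U}$ is isometric to $X\oplus_2H$ for a Hilbert space $H$. This space is reflexive and strictly convex and has $(m_2)$.

Let $(z_n)$ be sum-equilateral in it, so that $[z_n,z_m]_2$ equals a constant $\kappa$ for $n\ne m$. If $v,w$ are weak limits of subsequences, then $(m_2)$ gives $[v,v]_2=[v,w]_2=[w,w]_2=\kappa$. Hence $\|v\|=\|w\|=\|v+w\|/2$, and so $v=w$. Thus $(z_n)$ converges weakly, and theorem 2.5 gives (SE).

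Conversely, (SE) implies strict convexity. If $a(E_j)\not\to1$, then along a subsequence suitable planes in $E_j$ converge in the Banach–Mazur distance to a non-Euclidean plane $Y$. Then $\ell_2(Y)$ is finitely representable in $X$, and (SE) fails by theorems 2.5 and 2.8.

For the last claim take $E_j:=\ell_{p_j}^{k_j}$, where $p_j\in(1,\infty)$ tends to 2 alternately from above and below and $k_j^{|1/p_j-1/2|}\to\infty$. Then $a(E_j)\le2^{|2/p_j-1|}\to1$ by [7], while the unit vector bases of the $E_j$ rule out type 2 and cotype 2. $\square$

The difference between the two parts of theorem 2.8 is real:

**Theorem 2.11.** *Let $X$ be a uniformly convex Banach space with $(m_p)$ for some $1<p<\infty$, for example $X=\ell_p$. If $C\subseteq X$ and $T:C\to C$ satisfies (W), then $(A_nx)$ converges weakly for every $x\in C$.*

**Proof:** Put $x_n:=T^nx$ and $r:=\lim\|x_n\|$. Let $B$ be the closed ball of radius $\|x\|$ in the closed span of the orbit. With the weak topology, $B$ is compact and metrizable. On $B\times B$ the function $[\cdot,\cdot]_p$ is symmetric, bounded, Borel and separately continuous. Let $V\subseteq B$ be the set of weak cluster points of $(x_n)$.

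Let $a,a'$ be weak cluster points of $(A_nx)$. It suffices to show $a=a'$. These points are the barycenters of limits $\pi,\pi'$ of subsequences of the measures $\frac1k\sum_{m<k}\delta_{x_m}$. Both $\pi$ and $\pi'$ are supported in $V$.

For a continuous nondecreasing $\chi:\mathbb R\to\mathbb R$ put

$$I_n:=\int\chi\big([x_n,w]_p+\|x_n\|^p\big)\,d\pi(w).$$

Since $\|x_m\|\to r$, this is the limit of $\frac1k\sum_{m<k}\chi(\|x_n+x_m\|^p-r^p)$ along the subsequence defining $\pi$. Shifting $m$ by 1 does not affect that limit, so (W) gives $I_{n+1}\le I_n$. By dominated convergence,

$$\forall v\in V\ \Big(\lim_nI_n=\int\chi\big([v,w]_p+r^p\big)\,d\pi(w)\Big).$$

So the law of $[v,\cdot\,]_p$ under $\pi$ is the same for all $v\in V$, and likewise under $\pi'$. By Fubini's theorem and symmetry, both laws equal the law $\tau$ of $[\cdot,\cdot]_p$ under $\pi\otimes\pi'$.

Let $\kappa:=\max\operatorname{supp}\tau$. For $v\in V$, continuity gives $[v,\cdot\,]_p\le\kappa$ on the supports of $\pi$ and $\pi'$. Since $[v,v]_p=(2^p-2)\|v\|^p$, we get $\kappa\ge0$, and both supports lie in the ball of radius $s:=(\kappa/(2^p-2))^{1/p}$.

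We conclude as in Christensen's uniqueness theorem for uniformly distributed measures [6]. For $\delta>0$, condition $\pi\otimes\pi'$ on the set $\{(v,w)\in V^2:[v,w]_p>\kappa-\delta\}$. All sections of this set have the same positive measure, so the conditioned measure still has the marginals $\pi$ and $\pi'$. Hence

$$\|a-a'\|\le\sup\{\|v-w\|:\ \|v\|,\|w\|\le s,\ [v,w]_p>\kappa-\delta\}.$$

If $s=0$ we are done. Otherwise, $[v,w]_p\le(\|v\|+\|w\|)^p-\|v\|^p-\|w\|^p$. As a function of $(\|v\|,\|w\|)\in[0,s]^2$, the right-hand side attains its maximum $\kappa$ only at $(s,s)$. So as $\delta\to0$, the pairs in the supremum satisfy $\|v\|,\|w\|\to s$ and hence $\|v+w\|\to2s$. By uniform convexity the supremum tends to 0. $\square$

**Remark 2.12.** For $p\ne2$, the sequences $(f(A_nx))$ with $x\in B_{\ell_p}$ and $\|f\|\le1$ have no rate of metastability that is independent of $T$, $x$ and $f$.

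**Proof:** Take $Y:=\mathbb R$ and the 0-1 sequence $j$ from part (i) of the proof of theorem 2.8. There are $\varepsilon$ and $g$ such that the Cesàro means of $(j(n)\mathbb EZ)$ oscillate by at least $\varepsilon$ on every interval $[n,n+g(n)]$.

Given $k$, keep $j(n)$ for $n<k$ and redefine $j(n):=n+2$ for $n\ge k$. Each $\Omega_i$ now carries only finitely many $Z_n$, so the distinct vectors $z_n$ form an orbit of a mapping with (W) in $\ell_p$. For $f:=\int_{\Omega_1}$, the first $k$ values $f(z_n)$ are unchanged. Since $k$ is arbitrary, no bound works for this $\varepsilon$ and $g$. $\square$

## References

[1] Avigad, J., Rute, J., Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory Dynam. Systems **35**, pp. 1009-1027 (2015).

[2] Baillon, J.B., Quelques propriétés de convergence asymptotique pour les contractions impaires. C. R. Acad. Sci. Paris Sér. A-B **283**, pp. A587-A590 (1976).

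[3] Baillon, J.B., Bruck, R.E., Reich, S., On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, pp. 1-9 (1978).

[4] Bruck, R.E., A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Israel J. Math. **32**, pp. 107-116 (1979).

[5] Brunel, A., Sucheston, L., On B-convex Banach spaces. Math. Systems Theory **7**, pp. 294-299 (1974).

[6] Christensen, J.P.R., On some measures analogous to Haar measure. Math. Scand. **26**, pp. 103-106 (1970).

[7] Clarkson, J.A., The von Neumann-Jordan constant for the Lebesgue spaces. Ann. of Math. **38**, pp. 114-115 (1937).

[8] Freund, A., Kohlenbach, U., Bounds for a nonlinear ergodic theorem for Banach spaces. arXiv:2108.08555 (2021).

[9] Graham, R.L., Rothschild, B.L., Spencer, J.H., Ramsey Theory. Second edition, Wiley, New York, 1990.

[10] Henson, C.W., Raynaud, Y., Asymptotically Hilbertian modular Banach spaces: examples of uncountable categoricity. arXiv:1606.03122 (2016).

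[11] Kalton, N.J., Werner, D., Property (M), M-ideals, and almost isometric structure of Banach spaces. J. Reine Angew. Math. **461**, pp. 137-178 (1995).

[12] Kobayasi, K., Miyadera, I., On the strong convergence of the Cesàro means of contractions in Banach spaces. Proc. Japan Acad. Ser. A **56**, pp. 245-249 (1980).

[13] Kohlenbach, U., On the asymptotic behavior of odd operators. J. Math. Anal. Appl. **382**, pp. 615-620 (2011).

[14] Kohlenbach, U., Safarik, P., Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic **165**, pp. 266-304 (2014).

[15] Maurey, B., Pisier, G., Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58**, pp. 45-90 (1976).

[16] Park, S., On the asymptotic behavior of nonexpansive maps in Banach spaces. Bull. Korean Math. Soc. **18**, no. 1 (1981).

[17] Safarik, P., A quantitative nonlinear strong ergodic theorem for Hilbert spaces. J. Math. Anal. Appl. **391**, pp. 26-37 (2012).

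[18] Wittmann, R., Mean ergodic theorems for nonlinear operators. Proc. Amer. Math. Soc. **108**, pp. 781-788 (1990).
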